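\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Sym}{\mathbb{S}}
\newcommand{\ip}[2]{\langle #1,\,#2\rangle}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\inte}{int}
\DeclareMathOperator{\ri}{ri}
\DeclareMathOperator{\rb}{relbd}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\tr}{tr}

\title{A Necessary and Sufficient Condition for Exact SDP Relaxations of Separable QCQPs at All Right-Hand Sides}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

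\begin{abstract}
\noindent
We determine when the semidefinite programming relaxation (SDPR) of a separable quadratically constrained quadratic program (QCQP) is exact for every right-hand side. Kojima, Kim, and Arima proved that it suffices for each block to have this property. Under dual strict feasibility, we give a condition that is both necessary and sufficient, and that can hold when no block, and no proper group of blocks, is exact. Every failure of exactness is traced to a Lagrange multiplier at which the singular blocks are tangent to one another and have total nullity at most $m(m-1)$, where $m$ is the number of constraints. For almost all objective functions, the condition can be checked one block at a time. For diagonal QCQPs, it reduces to at most one linear feasibility problem per variable. Examples show that neither the tangency condition nor dual strict feasibility can be omitted.
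\end{abstract}

\section{Introduction}\label{sec:intro}

Quadratically constrained quadratic programs (QCQPs) are NP-hard, and their semidefinite programming relaxations (SDPRs) are a standard source of lower bounds. An SDPR is called \emph{exact} when its optimal value equals that of the QCQP. Exactness is known for several classes, among them
\begin{description}
\item[(a)] convex QCQPs,
\item[(b)] QCQPs whose coefficients follow certain sign patterns \cite{SL},
\item[(c)] separable homogeneous QCQPs with few constraints \cite{HP},
\item[(d)] diagonal QCQPs, and others, whose Lagrange multipliers satisfy suitable conditions \cite{BY,Loc,WK1,WK2}.
\end{description}

Kojima, Kim, and Arima \cite{KKA} asked what happens when QCQPs in different variables are coupled through the right-hand sides of their constraints. They call this operation a \emph{horizontal connection}. To describe it, let
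\[
f^p_k(u)=u^TA^p_ku+2(b^p_k)^Tu\qquad(u\in\R^{n^p},\ 1\le p\le\hat p,\ 0\le k\le m),
\]
with $A^p_k$ symmetric, and put $f^p=(f^p_1,\ldots,f^p_m)$. Fix relations $\trianglelefteq_k\in\{\le,=,\ge\}$. For a nonempty set $Q\subseteq\{1,\ldots,\hat p\}$ of \emph{blocks} and $\delta\in\R^m$, consider the sub-QCQP
\begin{equation}\label{eq:sub}
\zeta^Q(\delta)=\inf\Bigl\{\sum_{p\in Q}f^p_0(u^p):\ \sum_{p\in Q}f^p_k(u^p)\trianglelefteq_k\delta_k\ \ (1\le k\le m)\Bigr\}.
\end{equation}
The horizontal connection of all the blocks is
\begin{equation}\label{eq:all}
\zeta(\gamma)=\inf\Bigl\{\sum_{p=1}^{\hat p}f^p_0(u^p):\ \sum_{p=1}^{\hat p}f^p_k(u^p)\trianglelefteq_k\gamma_k\ \ (1\le k\le m)\Bigr\}.
\end{equation}
We write $\eta^Q(\delta)$ and $\eta(\gamma)$ for the optimal values of the SDPRs, and assign the value $+\infty$ to infeasible problems. We call $Q$ \emph{eligible} if $\eta^Q(\delta)=\zeta^Q(\delta)$ whenever $\eta^Q(\delta)$ is finite, and we identify a block $p$ with $\{p\}$. The main theorem of \cite{KKA} gives $\eta(\gamma)=\zeta(\gamma)$ provided that
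\begin{description}
\item[(I)] every block is eligible, and
\item[(II)] the SDPR of \eqref{eq:all} has an optimal solution.
\end{description}
The same authors later treated overlapping blocks \cite{KKA2}. There, each local relaxation is assumed exact at the parameters induced by an optimal solution of the global SDPR. In both papers, exactness is inherited from the individual blocks. For inexact blocks, Shapley--Folkman estimates \cite{AE} bound the gap, but do not decide whether it vanishes.

Assumption (I) is far from necessary, because blocks can repair one another. We find the precise condition that should replace it. Let
\[
Y=\{y\in\R^m:\ y_k\ge0\text{ if }\trianglelefteq_k\text{ is }\le,\ \ y_k\le0\text{ if }\trianglelefteq_k\text{ is }\ge\},
\]
\[
L^p(u,y)=f^p_0(u)+y^Tf^p(u),\qquad A^p(y)=A^p_0+\sum_{k=1}^my_kA^p_k .
\]
Let $M^p(y)$ be the set of minimizers of the Lagrangian $L^p(\cdot,y)$. If it is nonempty, then $A^p(y)\succeq O$ and $M^p(y)$ is a translate of $\ker A^p(y)$. We call $y\in Y$ \emph{admissible} if $M^p(y)\ne\emptyset$ for all $p$. An admissible $y$ is a \emph{multiplier of $\gamma$} if
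\[
\eta(\gamma)=\sum_{p=1}^{\hat p}\min_uL^p(u,y)-y^T\gamma .
\]
Multipliers for a sub-QCQP are defined in the same way, using only its own blocks. Finally, put
\begin{align*}
P(y)&=\{p:\ A^p(y)\text{ is singular}\},\qquad F^p(y)=f^p(M^p(y)),\\
N^p(y)&=\conv\{(v^TA^p_1v,\ldots,v^TA^p_mv):\ v\in\ker A^p(y)\},
\end{align*}
and let $F^Q(y)$ and $N^Q(y)$ be the Minkowski sums of these sets over $p\in Q$.

\begin{definition}
An admissible $y\in\inte Y$ with $P(y)\ne\emptyset$ is an \emph{obstruction} if
\begin{description}
\item[(O1)] $F^Q(y)$ is nonconvex for every nonempty $Q\subseteq P(y)$,
\item[(O2)] $N^Q(y)\cap N^{P(y)\setminus Q}(y)\ne\{0\}$ for every nonempty $Q\subsetneq P(y)$, and
\item[(O3)] $\sum_{p}\dim\ker A^p(y)\le m(m-1)$.
\end{description}
\end{definition}

Condition (O2) is a tangency condition. Let $\Gamma^p=\{y:A^p(y)\succeq O\}$ and $y\in\Gamma^p$. For $v\in\ker A^p(y)$ and $y'\in\Gamma^p$,
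\begin{equation}\label{eq:normal}
\sum_{k=1}^m(y'_k-y_k)\,v^TA^p_kv=v^TA^p(y')v\ge0,
\end{equation}
so the cone $N^p(y)$ consists of inward normals of $\Gamma^p$ at $y$. Thus (O2) says that, however the singular blocks are split into two groups, the groups share a nonzero inward normal.

We use the usual dual strict feasibility assumption (see \cite[Assumption 1]{WK2}):
\begin{description}
\item[(D)] there is a $y^*\in Y$ such that $A^p(y^*)\succ O$ for every $p$.
\end{description}

\begin{theorem}\label{thm:main}
Assume {\rm(D)}.
\begin{description}
\item[\rm(i)] The SDPR of QCQP \eqref{eq:all} is exact at every $\gamma\in\R^m$ if and only if there is no obstruction.
\item[\rm(ii)] Let $U\subseteq\R^m$ be open. The SDPR is exact at every $\gamma$ that has a multiplier in $U$ if and only if $U$ contains no obstruction.
\end{description}
\end{theorem}

It is easy to see that an obstruction produces a gap. The substance of the theorem is that every gap has a witness satisfying all of (O1)--(O3). An eligible block has convex sets $F^p(y)$ for $y\in\inte Y$ (Lemma~\ref{lem:epi}), so by (O1) it is never singular at an obstruction. This recovers the theorem of \cite{KKA} under (D). By (O3), an obstruction involves at most $m(m-1)$ singular blocks, whatever the number and sizes of the blocks. Condition (O2) usually leaves only one. To state this consequence, consider the following conditions.
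\begin{description}
\item[(I$'$)] For each block $p$, $\eta^p(\delta)=\zeta^p(\delta)$ holds at those $\delta$ that have a multiplier $y\in\inte Y$ for this block with $A^q(y)\succ O$ for all $q\ne p$.
\item[(T)] No admissible $y\in\inte Y$ with $|P(y)|\ge2$ satisfies (O2).
\end{description}

\begin{corollary}\label{cor:block}
Assume {\rm(D)}. If the SDPR of QCQP \eqref{eq:all} is exact at every $\gamma$, then {\rm(I$'$)} holds. Under {\rm(T)}, the converse is also true.
\end{corollary}

For any constraint functions, (T) holds for almost all objective matrices (Proposition~\ref{prop:T}). In all these cases (I$'$) is the weakest possible replacement for (I).

Assumption (D) is stronger than (II), and Theorem~\ref{thm:main} is false with (II) in its place (Example~\ref{ex:sharp}). Without (D), the substitution argument of \cite{KKA} still gives the following elementary extension of their theorem. It dispenses with (II) and allows overlapping groups.

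\begin{proposition}\label{prop:cover}
If every block belongs to some eligible set, then $\eta(\gamma)=\zeta(\gamma)$ whenever $\eta(\gamma)>-\infty$.
\end{proposition}

The proof of Theorem~\ref{thm:main} uses the classical link between exactness and convexity of the image of a quadratic map \cite{Pol,RG}. Convexity of such an image has been deduced from its boundary when the extreme eigenvalues of the pencil have constant multiplicity, or when the boundary has no flat part; see \cite{GJK,She,Dym,UV}. Separable problems often violate these hypotheses. We study instead \emph{hollow} maps, whose image is nonconvex but contains the relative boundary of its convex hull. The two main steps show that a hollow map cannot be split into two summands whose recession cones meet only at the origin (Lemma~\ref{lem:tangent}), and that it has few variables (Lemma~\ref{lem:size}).

Section~\ref{sec:sdpr} expresses the SDPRs through quadratic maps, and Section~\ref{sec:proof} proves the statements above. Section~\ref{sec:classes} derives explicit criteria for three classes of connections. Section~\ref{sec:examples} gives examples, and Section~\ref{sec:conclusion} records what remains open.

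\section{SDPRs of QCQPs \eqref{eq:sub} and \eqref{eq:all}}\label{sec:sdpr}

We write $\Sym^n_+$ for the positive semidefinite cone, $\ip{A}{B}=\tr(AB)$, and $\ri$ and $\rb$ for relative interior and relative boundary. With
\[
\mathcal X^n=\{X\in\Sym^{n+1}_+:X_{n+1,n+1}=1\},\qquad
B^p_k=\begin{pmatrix}A^p_k&b^p_k\\(b^p_k)^T&0\end{pmatrix},
\]
the SDPR of \eqref{eq:sub} is
\begin{equation}\label{eq:sdp}
\eta^Q(\delta)=\inf\Bigl\{\sum_{p\in Q}\ip{B^p_0}{X^p}:\ X^p\in\mathcal X^{n^p},\ \sum_{p\in Q}\ip{B^p_k}{X^p}\trianglelefteq_k\delta_k\ (1\le k\le m)\Bigr\}.
\end{equation}
Taking all blocks gives the SDPR of \eqref{eq:all}. Requiring each $X^p$ to have rank one gives back the QCQP.

Let $\Phi:\R^n\to\R^d$ be a quadratic map, $\Phi_k(u)=u^TG_ku+2g_k^Tu+c_k$. Put $G(w)=\sum_kw_kG_k$ and $B_k=\left(\begin{smallmatrix}G_k&g_k\\g_k^T&c_k\end{smallmatrix}\right)$. We call $\Phi$ \emph{definite} if $G(w^*)\succ O$ for some $w^*$. We associate with $\Phi$ the sets
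\[
S=\Phi(\R^n),\qquad K=\conv S,\qquad C=\{(\ip{G_k}{Z})_k:\ Z\in\Sym^n_+\}.
\]
For any convex set $K$, let $K(w)$ be the set of minimizers of $w^Tz$ over $z\in K$.

The restriction of a definite map to an affine subspace is again definite, in any affine coordinates on that subspace. The \emph{direct sum} of two maps is $(\Phi^1\oplus\Phi^2)(u^1,u^2)=\Phi^1(u^1)+\Phi^2(u^2)$. Its sets $S$, $K$, $C$ and $K(w)$ are the Minkowski sums of the corresponding sets $S^i$, $K^i$, $C^i$ and $K^i(w)$ of the summands.

The next lemma collects standard facts; compare \cite{RG}.

\begin{lemma}\label{lem:basic}
Let $\Phi$ be a quadratic map.
\begin{description}
\item[\rm(i)] $K=S+C=\{(\ip{B_k}{X})_k:X\in\mathcal X^n\}$.
\item[\rm(ii)] If $M$ is the set of minimizers of $w^T\Phi$, then $K(w)=\conv\Phi(M)$ and $K(w)\cap S=\Phi(M)$. In particular, $K(w)\ne\emptyset$ implies $G(w)\succeq O$, and $G(w)\succ O$ implies that $K(w)$ is a single point.
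\item[\rm(iii)] If $G(w^*)\succ O$, then $S$ and $K$ are closed, and there are $\tau,\beta>0$ such that $h(z)=(w^*)^Tz+\tau$ satisfies $1+\|z\|\le\beta h(z)$ on $K$.
\end{description}
\end{lemma}

\begin{proof}
(i) The elements of $\mathcal X^n$ are the matrices $\left(\begin{smallmatrix}uu^T+Z&u\\u^T&1\end{smallmatrix}\right)$ with $Z\succeq O$. So the last two sets coincide, are convex, and contain $S$. If $Z=\sum_{i=1}^rv_iv_i^T$, then $\Phi(u)+(\ip{G_k}{Z})_k$ is the average of the $2r$ points $\Phi(u\pm\sqrt r\,v_i)$, and hence lies in $K$.

(ii) A convex combination with positive weights of points of $S$ minimizes $w^Tz$ over $K$ if and only if each of these points does.

(iii) For large $\tau$, adding $\tau$ to the last diagonal entry of $\sum_kw^*_kB_k$ makes it positive definite. Hence there is a $\lambda>0$ such that $h(z)\ge\lambda\tr X$ whenever $z=(\ip{B_k}{X})_k$ with $X\in\mathcal X^n$. Since $\tr X\ge1$ and $\|z\|$ is at most a constant times $\tr X$, the inequality follows. It also follows that a convergent sequence in $K$ comes from a bounded sequence in $\mathcal X^n$. Both $\mathcal X^n$ and its rank-one part are closed, so $K$ and $S$ are closed.
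\end{proof}

We now encode QCQP \eqref{eq:all} as one map. Let $e_0,\ldots,e_m$ be the unit vectors of $\R^{1+m}$, and let $I$ consist of $0$ and the indices of the inequality constraints. For $k\in I$, put $\sigma_k=-1$ if $\trianglelefteq_k$ is $\ge$, and $\sigma_k=1$ otherwise. Let $\widehat\Phi$ be the direct sum of the maps $(f^p_0,f^p)$ $(1\le p\le\hat p)$ and the \emph{slack maps} $s_k\mapsto\sigma_ks_k^2e_k$ $(k\in I)$. Let $\widehat S$ be its image, $\widehat K=\conv\widehat S$, and $F(y)=\sum_{p=1}^{\hat p}F^p(y)$.

\begin{lemma}\label{lem:epi}
Assume {\rm(D)}.
\begin{description}
\item[\rm(i)] The map $\widehat\Phi$ is definite, $\widehat S=\{(t,\gamma):t\ge\zeta(\gamma)\}$ and $\widehat K=\{(t,\gamma):t\ge\eta(\gamma)\}$. The values $\zeta(\gamma)$ and $\eta(\gamma)$ are never $-\infty$, and are attained when finite.
\item[\rm(ii)] A vector $y$ is a multiplier of $\gamma$ if and only if $(t,\gamma)\in\widehat K((1,y))$ for some $t$. In that case $t=\eta(\gamma)$.
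\item[\rm(iii)] Let $y\in\inte Y$ be admissible. The SDPR is exact at all $\gamma$ with multiplier $y$ if and only if $F(y)$ is convex.
\end{description}
The same statements hold for every sub-QCQP.
\end{lemma}

\begin{proof}
(i) After a small perturbation, $y^*\in\inte Y$. Then $w^*=(1,y^*)$ shows that $\widehat\Phi$ is definite. By construction, $(t,\gamma)\in\widehat S$ if and only if QCQP \eqref{eq:all} has a feasible point of value at most $t$. By Lemma~\ref{lem:basic}(i), applied to each summand, $\widehat K$ has the same description in terms of the SDPR. Both sets are closed, and $t+(y^*)^T\gamma$ is bounded below on them. This gives (i).

(ii) We have
\begin{equation}\label{eq:lag}
(1,y)^T\widehat\Phi=\sum_pL^p(u^p,y)+s_0^2+\sum_{k\in I\setminus\{0\}}\sigma_ky_ks_k^2 .
\end{equation}
This function has a minimizer exactly when $y$ is admissible, and its minimum is then $\sum_p\min_uL^p(u,y)$. A point $(t,\gamma)$ minimizing $t+y^T\gamma$ over $\widehat K$ must have $t=\eta(\gamma)$. These two facts give (ii).

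(iii) All slack variables vanish at the minimizers of \eqref{eq:lag}. The projection $(t,\gamma)\mapsto\gamma$ is injective on $\widehat K((1,y))$. By Lemma~\ref{lem:basic}(ii), it maps this set onto $\conv F(y)$, and its intersection with $\widehat S$ onto $F(y)$. So $y$ is a multiplier of $\gamma$ exactly when $\gamma\in\conv F(y)$, and the SDPR is exact at such a $\gamma$ exactly when $\gamma\in F(y)$.

Every sub-QCQP inherits (D), which proves the last statement.
\end{proof}

In particular, under (D), exactness at a feasible $\gamma$ yields an optimal solution of the SDPR in which every block has rank one.

\section{Proof of Theorem \ref{thm:main}}\label{sec:proof}

We call a definite quadratic map \emph{hollow} if $S\ne K$ and $\rb K\subseteq S$. We first show that every gap leads to a hollow map on an exposed face of $\widehat K$. We then prove three properties of hollow maps, which correspond to (O1)--(O3).

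\subsection{Reduction to a hollow face}

Faces of $\widehat K$ need not be exposed, whereas multipliers describe only exposed faces. We bridge this difference with Asplund's theorem \cite{Asp} (see also \cite[Section 2.1]{Sch}): \emph{a point of a compact convex set in $\R^d$ that lies in a face of dimension at most $r$ is a limit of points that lie in exposed faces of dimension at most $r$.}

\begin{lemma}\label{lem:face}
Let $S\subseteq K\subseteq\R^d$ be closed sets with $K$ convex, and let $W$ be an open subset of the unit sphere. If $K(w)\not\subseteq S$ for some $w\in W$, then there is a $w\in W$ with $K(w)\not\subseteq S$ and $\rb K(w)\subseteq S$.
\end{lemma}

\begin{proof}
Among the $w\in W$ with $K(w)\not\subseteq S$, choose one minimizing $j=\dim K(w)$. Suppose that some $z\in\rb K(w)$ is not in $S$. Let $\mathbb B$ be the closed unit ball, $K_1=K\cap(z+\mathbb B)$ and $K_2=K_1+\mathbb B$. For every unit vector $v$ we have $K_2(v)=K_1(v)-v$. Moreover, each $z'\in K_1(v)$ is the metric projection of $z'-v$ onto $K_1$.

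The set $K_1(w)=K(w)\cap(z+\mathbb B)$ has dimension $j$ and contains $z$ in its relative boundary. Hence $z-w$ lies in a face of $K_2$ of dimension at most $j-1$. By Asplund's theorem, there are unit vectors $v_i$ and points $z_i\in K_1(v_i)$ with
\[
z_i-v_i\to z-w,\qquad\dim K_1(v_i)\le j-1 .
\]
The metric projection is continuous, so $z_i\to z$ and $v_i\to w$. For large $i$, we therefore have $v_i\in W$, $z_i\notin S$ and $\|z_i-z\|<1$. The convex sets $K$ and $K_1$ then agree near $z_i$. Consequently $z_i\in K(v_i)$ and $\dim K(v_i)=\dim K_1(v_i)<j$. This contradicts the choice of $w$.
\end{proof}

\subsection{The structure of hollow maps}

The first property follows from the familiar device of sliding a point to the boundary; see, for example, \cite[Section 4]{BDS}.

\begin{lemma}\label{lem:summand}
Let $\Phi=\Phi^1\oplus\Phi^2$ be hollow, where $\Phi^1$ has at least one variable and $\Phi^2$ may have none. Then $S^1$ is nonconvex.
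\end{lemma}

\begin{proof}
Suppose that $S^1$ is convex. Then $S^1+C^1=S^1$ by Lemma~\ref{lem:basic}(i), and so $S+C^1=S$. Choose $c\in C^1$ with $(w^*)^Tc>0$, and let $z\in K$. By Lemma~\ref{lem:basic}(iii), there is a largest $\theta\ge0$ with $z-\theta c\in K$. Since $c$ is parallel to the affine hull of $K$, we have $z-\theta c\in\rb K\subseteq S$. Hence $z\in S$. Thus $S=K$, a contradiction.
\end{proof}

\begin{lemma}\label{lem:tangent}
Let $\Phi=\Phi^1\oplus\Phi^2$ be hollow, where each summand has at least one variable. Then $C^1\cap C^2\ne\{0\}$.
\end{lemma}

\begin{proof}
Suppose that $C^1\cap C^2=\{0\}$. For $i=1,2$, the set $\{c\in C^i:(w^*)^Tc=1\}$ is a linear image of $\{Z\succeq O:\ip{G^i(w^*)}{Z}=1\}$, so it is compact and convex. These two sets are disjoint and can be strictly separated. Subtracting a multiple of $w^*$ from the separating vector, we obtain a vector $\ell$ that is positive on the first set and negative on the second. This means that
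\begin{equation}\label{eq:sep}
G^1(\ell)\succ O,\qquad G^2(\ell)\prec O .
\end{equation}

Let $z\in K\setminus S$. Then $z\in\ri K=\ri K^1+\ri K^2$, so the relative interiors of $K^1$ and $z-K^2$ meet. The set $K^1\cap(z-K^2)$ is compact by Lemma~\ref{lem:basic}(iii). Let $z^1$ maximize $\ell^Tx$ over this set, and put $z^2=z-z^1$. When the relative interiors of two convex sets meet, the normal cone of their intersection is the sum of their normal cones \cite[Corollary 23.8.1]{Roc}. Hence there are $w^1,w^2$ such that
\[
\ell=w^2-w^1,\qquad z^1\in K^1(w^1),\qquad z^2\in K^2(w^2).
\]
Lemma~\ref{lem:basic}(ii) gives $G^1(w^1)\succeq O$ and $G^2(w^2)\succeq O$. By \eqref{eq:sep},
\[
G^2(w^1)=G^2(w^2)-G^2(\ell)\succ O,\qquad G^1(w^2)=G^1(w^1)+G^1(\ell)\succ O .
\]

The first relation shows that $K^2(w^1)$ is a single point $s$, and that $(w^1)^Tx$ is not constant on $K$. Therefore
\[
z^1+s\in K(w^1)\subseteq\rb K\subseteq S .
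\]
Write $z^1+s=s^1+s^2$ with $s^i\in S^i$. Since the sum lies in $K(w^1)$, we have $s^2\in K^2(w^1)=\{s\}$, and thus $z^1=s^1\in S^1$. The second relation gives $z^2\in S^2$ in the same way. Hence $z\in S$, a contradiction.
\end{proof}

The last property does not use separability. Its proof combines an extremal choice of a missing point with an index estimate of the kind used in second-order open mapping theorems \cite[Chapter 20]{AS}.

\begin{lemma}\label{lem:size}
If a hollow map has $n$ variables and $d=\dim K$, then $n\le d(d-1)$.
\end{lemma}

\begin{proof}
Identify the affine hull of $K$ with $\R^d$. The map remains definite and hollow. Let $\rho(z)$ be the distance from $z$ to $S$, and take $h$ from Lemma~\ref{lem:basic}(iii). Choose $\varepsilon>0$ so small that $\rho-\varepsilon h^2$ is positive somewhere on $K$. Since $\rho$ grows at most linearly, this function tends to $-\infty$ as $\|z\|\to\infty$ in $K$. It therefore attains its maximum over $K$ at some $\bar z$. As $\rho(\bar z)>0$ and the map is hollow, $\bar z\in\inte K$. Let
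\[
V=\{s-\bar z:\ s\in S,\ \|s-\bar z\|=\rho(\bar z)\}.
\]
This set is nonempty and compact, and does not contain $0$.

We claim that $-\kappa w^*\in\conv V$, where $\kappa=2\varepsilon h(\bar z)\rho(\bar z)>0$. Fix $e\in\R^d$. For small $\theta>0$, let $s_\theta\in S$ be nearest to $\bar z+\theta e$. By the choice of $\bar z$ and the convexity of the norm,
\begin{align*}
\varepsilon\bigl(h(\bar z+\theta e)^2-h(\bar z)^2\bigr)&\ge\rho(\bar z+\theta e)-\rho(\bar z)\\
&\ge\|\bar z+\theta e-s_\theta\|-\|\bar z-s_\theta\|\ \ge\ \theta\,\frac{e^T(\bar z-s_\theta)}{\|\bar z-s_\theta\|}.
\end{align*}
Along some sequence $\theta\downarrow0$, the vectors $s_\theta-\bar z$ converge to a $v\in V$. Dividing by $\theta$ and passing to the limit gives $e^Tv\ge e^T(-\kappa w^*)$. Since $e$ is arbitrary, no hyperplane strictly separates $-\kappa w^*$ from $\conv V$, and the claim follows. By Carath\'eodory's theorem for cones,
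\begin{equation}\label{eq:car}
-w^*=\sum_{i=1}^d\mu_iv_i\qquad\text{with }\mu_i\ge0,\ v_i\in V .
\end{equation}

Write $v_i=\Phi(u_i)-\bar z$, and let $J_i$ be the Jacobian of $\Phi$ at $u_i$. The point $u_i$ minimizes $\frac12\|\Phi(u)-\bar z\|^2$ over $\R^n$. The first- and second-order conditions are
\[
J_i^Tv_i=0,\qquad J_i^TJ_i+2G(v_i)\succeq O .
\]
Since $v_i\ne0$, the first gives $\rank J_i\le d-1$. The second shows that $G(v_i)$ is positive semidefinite on $\ker J_i$. If $n>d(d-1)$, some $x\ne0$ lies in all $d$ kernels. Then \eqref{eq:car} yields
\[
0>-x^TG(w^*)x=\sum_{i=1}^d\mu_i\,x^TG(v_i)x\ge0,
\]
which is impossible.
\end{proof}

\subsection{Completion of the proofs}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We begin with (ii). Let $y\in U$ be an obstruction. For $p\notin P(y)$, the set $F^p(y)$ is a single point. So $F(y)$ is a translate of $F^{P(y)}(y)$, which is nonconvex by (O1). By Lemma~\ref{lem:epi}(iii), the SDPR is inexact at some $\gamma$ with multiplier $y$.

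Conversely, suppose that the SDPR is inexact at some $\gamma$ with a multiplier $y'\in U$. Then $(\eta(\gamma),\gamma)\in\widehat K((1,y'))\setminus\widehat S$. Apply Lemma~\ref{lem:face} to $\widehat S$, $\widehat K$ and $W=\{(1,y)/\|(1,y)\|:y\in U\}$. By Lemma~\ref{lem:basic}(ii), we obtain an admissible $y\in U$ such that the restriction of $\widehat\Phi$ to the minimizers of \eqref{eq:lag} is hollow.

This restriction is the direct sum of the maps $(f^p_0,f^p)$ on $M^p(y)$ and of the slack maps with $k\in I\setminus\{0\}$ and $y_k=0$. The image of a slack map is a ray, so by Lemma~\ref{lem:summand} no slack map occurs. Thus $y\in\inte Y$. The blocks outside $P(y)$ contribute only a translation. Since the image is nonconvex, $P(y)\ne\emptyset$.

The image lies in a hyperplane on which $t+y^T\gamma$ is constant, and deleting the coordinate $t$ is an affine isomorphism of this hyperplane onto $\R^m$. Moreover,
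\begin{equation}\label{eq:def}
\sum_{k=1}^m(y^*_k-y_k)\,v^TA^p_kv=v^TA^p(y^*)v>0\qquad(0\ne v\in\ker A^p(y)).
\end{equation}
Hence
\[
\Psi=\bigoplus_{p\in P(y)}f^p|_{M^p(y)}
\]
is a definite, hollow map into $\R^m$ with $\sum_p\dim\ker A^p(y)$ variables. For the summand formed by the blocks in $Q\subseteq P(y)$, the sets $S$ and $C$ are $F^Q(y)$ and $N^Q(y)$. Lemmas~\ref{lem:summand}, \ref{lem:tangent} and~\ref{lem:size} now give (O1), (O2) and (O3), respectively. This proves (ii).

Assertion (i) follows from (ii) with $U=\R^m$ once we show that, if the SDPR is inexact somewhere, it is inexact at a right-hand side that has a multiplier. In that case $\widehat K\setminus\widehat S$ is nonempty and open in $\widehat K$, so it contains a point $(t,\gamma)\in\ri\widehat K$. Then $\eta(\gamma)\le t<\zeta(\gamma)$, and $\gamma$ lies in the relative interior of the domain of the proper convex function $\eta$. Hence $\eta$ has a subgradient $-y$ at $\gamma$. This means that $(\eta(\gamma),\gamma)\in\widehat K((1,y))$, so $y$ is a multiplier of $\gamma$.
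\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:block}]
By Lemma~\ref{lem:epi}(iii) for the block $p$, condition (I$'$) says that $F^p(y)$ is convex for every admissible $y\in\inte Y$ with $P(y)\subseteq\{p\}$. For such $y$, the set $F(y)$ is a translate of $F^p(y)$. So the same lemma for QCQP \eqref{eq:all} shows that (I$'$) is necessary. Conversely, (I$'$) excludes obstructions with $|P(y)|=1$, and (T) excludes those with $|P(y)|\ge2$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:cover}]
We may assume that $\eta(\gamma)$ is finite. Let $\varepsilon>0$, let $(X^p)$ be feasible for the SDPR at $\gamma$, and let $Q$ be eligible. Put $\delta_k=\sum_{p\in Q}\ip{B^p_k}{X^p}$. Problem \eqref{eq:sdp} is feasible, and any of its feasible solutions can replace $(X^p)_{p\in Q}$ without violating the constraints at $\gamma$. Thus $\eta^Q(\delta)$ is finite, and it equals $\zeta^Q(\delta)$. We can therefore give all blocks in $Q$ rank one, keep the other blocks unchanged, and increase the objective value by at most $\varepsilon$.

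Start from a solution of value at most $\eta(\gamma)+\varepsilon$, and apply this step in turn to at most $\hat p$ eligible sets that cover the blocks. A block of rank one still has rank one after each step. Hence $\zeta(\gamma)\le\eta(\gamma)+(\hat p+1)\varepsilon$, and we let $\varepsilon\to0$.
\end{proof}

\section{Classes of horizontal connections with explicit criteria}\label{sec:classes}

\subsection{Connections without tangency}

\begin{proposition}\label{prop:T}
\leavevmode
\begin{description}
\item[\rm(i)] Condition {\rm(T)} holds if, for each $p<\hat p$, there is an $\ell\in\R^m$ with $\sum_k\ell_kA^p_k\succ O$ and $\sum_k\ell_kA^q_k\preceq O$ for all $q>p$.
\item[\rm(ii)] Fix all data except $\mathbf A=(A^1_0,\ldots,A^{\hat p}_0)$. Then {\rm(T)} holds for all $\mathbf A$ outside a set of Lebesgue measure zero.
\end{description}
\end{proposition}

\begin{proof}
(i) Let $|P(y)|\ge2$, and let $p$ be the smallest element of $P(y)$. The corresponding $\ell$ is positive on $N^p(y)\setminus\{0\}$ and nonpositive on $N^{P(y)\setminus\{p\}}(y)$. So (O2) fails.

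(ii) Partition the blocks into two nonempty sets $Q$ and $Q'$. Let $E$ be the set of $\mathbf A$ for which some $y\in\bigcap_p\Gamma^p$ satisfies $N^Q(y)\cap N^{Q'}(y)\ne\{0\}$. This set is semialgebraic. There are finitely many partitions, so it suffices to show that $E$ is null.

Fix $\mathbf A$, and put $\Gamma=\bigcap_{p\in Q}\Gamma^p$ and $\Gamma'=\bigcap_{p\in Q'}\Gamma^p$. Each is semialgebraic, and hence a finite union of smooth manifolds. For $t\in\R^m$, let $\mathbf A(t)$ be obtained by adding $\sum_kt_kA^p_k$ to $A^p_0$ for every $p\in Q$. If $\mathbf A(t)\in E$, then by \eqref{eq:normal} there are points $y+t\in\Gamma$ and $y\in\Gamma'$ at which the two sets have a common nonzero normal. This normal is orthogonal to the tangent spaces of the manifolds containing these points. Hence $t$ is a critical value of $(x,x')\mapsto x-x'$ on one of finitely many product manifolds. By Sard's theorem, $\{t:\mathbf A(t)\in E\}$ is null for every $\mathbf A$. By Fubini's theorem, $\{\mathbf A:\mathbf A(t)\in E\}$ is null for some $t$. This set is a translate of $E$.
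\end{proof}

\subsection{Diagonal QCQPs connected with eligible blocks}

We say that block $p$ has \emph{scalar type} if $A^p_k=a^p_kH^p$ $(0\le k\le m)$ for some $H^p\succ O$. Each variable of a diagonal QCQP is such a block. Two blocks of scalar type whose vectors $(a^p_0,\ldots,a^p_m)$ are positive multiples of each other can be merged into one block of scalar type. We assume that all such mergers have been made. Let $R^p$ be the $m\times(n^p+1)$ matrix with rows $(a^p_k,(b^p_k)^T)$ $(1\le k\le m)$.

\begin{theorem}\label{thm:scalar}
Assume {\rm(D)}, and let every block be eligible or of scalar type. The SDPR of QCQP \eqref{eq:all} is exact at every $\gamma$ if and only if, for each block $p$ of scalar type with $\rank R^p=n^p+1$, the system
\begin{equation}\label{eq:test}
y\in\inte Y,\qquad\begin{pmatrix}a^p_0\\b^p_0\end{pmatrix}+(R^p)^Ty=0,\qquad A^q(y)\succ O\quad(q\ne p)
\end{equation}
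has no solution.
\end{theorem}

\begin{proof}
Let $y$ be admissible, let $p$ have scalar type, and put $a^p=(a^p_1,\ldots,a^p_m)$. Then $p\in P(y)$ if and only if $L^p(\cdot,y)\equiv0$, which is the equation in \eqref{eq:test}. In that case $N^p(y)=\R_+a^p$, and $(y^*-y)^Ta^p>0$ by \eqref{eq:def}. Also, $F^p(y)$ is the image under $R^p$ of the paraboloid $\{(u^TH^pu,2u):u\in\R^{n^p}\}$.

This image is nonconvex if $R^p$ is injective. Otherwise, take a nonzero $(\alpha,v)\in\ker R^p$. Then $v\ne0$ because $a^p\ne0$, and
\[
f^p(u+\theta v)-f^p(u)=\bigl(\theta^2v^TH^pv+2\theta(v^TH^pu-\alpha)\bigr)a^p .
\]
The coefficient takes every nonnegative value as $\theta$ varies, so $F^p(y)$ is convex by Lemma~\ref{lem:basic}(i). Thus $F^p(y)$ is nonconvex exactly when $\rank R^p=n^p+1$.

A solution of \eqref{eq:test} for a block of this rank therefore produces a gap, by Lemma~\ref{lem:epi}(iii). Conversely, a gap gives an obstruction $y$. By (O1), every block in $P(y)$ has scalar type and $\rank R^p=n^p+1$. For these blocks $a^p_0=-y^Ta^p$, so after the mergers the rays $\R_+a^p$ are distinct. They lie in a common open half-space, apart from the origin. Hence one of them is an extreme ray of their sum, and it meets the sum of the others only at $0$. Now (O2) forces $P(y)=\{p\}$, and $y$ solves \eqref{eq:test}.
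\end{proof}

\begin{remark}
For a diagonal QCQP, \eqref{eq:test} is a linear system. So, for rational data satisfying (D), exactness at all right-hand sides can be decided in polynomial time. The closest earlier result is the sufficient condition of Burer and Ye \cite{BY}. In dual form, it requires that for each variable the system \eqref{eq:test}, with weak inequalities, have no solution. It was extended in \cite{Loc,WK1,WK2}, and dimension conditions on the linear terms appear in \cite{WK1}. Theorem~\ref{thm:scalar} gives an equivalence, and it admits arbitrary eligible blocks, such as those of classes (a) and (b).
\end{remark}

\subsection{Separable homogeneous QCQPs with any number of constraints}

Homogeneous blocks are shown to fit the framework of \cite{KKA} when $m\le2$. Condition (O1) allows us to count the constraints on the kernel of a single block instead. Let $r^p(y)$ be the dimension of the span of the forms $A^p_1,\ldots,A^p_m$ restricted to $\ker A^p(y)$.

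\begin{corollary}\label{cor:hom}
Assume {\rm(D)} and $b^p_k=0$ for all $p$ and $k$. Suppose that, for every admissible $y\in\inte Y$ with $P(y)\ne\emptyset$, at least one $p\in P(y)$ satisfies either $r^p(y)\le2$ or $r^p(y)=3\le\dim\ker A^p(y)$. Then the SDPR of QCQP \eqref{eq:all} is exact at every $\gamma$.
\end{corollary}

\begin{proof}
The joint range of two real quadratic forms is convex \cite{Din}. So is that of three forms in at least three variables, if they have a positive definite linear combination \cite{Pol}. Such a combination is provided by \eqref{eq:def}. Since $M^p(y)=\ker A^p(y)$, the set $F^p(y)$ is a linear image of one of these ranges. Hence (O1) fails, and Theorem~\ref{thm:main} applies.
\end{proof}

\section{Examples}\label{sec:examples}

The first two examples are exact connections of blocks that all violate (I). The third concerns the hypotheses of our results. All constraints in this section are equalities, so $Y=\R^m$.

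\begin{example}[Two homogeneous blocks]\label{ex:two}
Let $n\ge1$ and $m=n+2$. For $u=(u_0,\bar u)\in\R\times\R^n$, put
\[
g(u)=(g_1,g_2,\bar g)=\bigl(u_0^2+\|\bar u\|^2,\ u_0^2-\|\bar u\|^2,\ 2u_0\bar u\bigr).
\]
The image of $g$ is the boundary of the second-order cone in $\R^m$. Given $\alpha\in\R$ and $\beta\in\R^n$, let $\epsilon_1=1$, $\epsilon_2=-1$, and
\[
f^p_0=\epsilon_p(\alpha g_1+\beta^T\bar g),\qquad f^p=(g_1,\ g_2+2\epsilon_pg_1,\ \bar g)\qquad(p=1,2).
\]
A large $y_1$ gives (D), and Proposition~\ref{prop:T}(i) with $\ell=(0,1,0)$ gives (T).

A supporting hyperplane meets the second-order cone in the origin or in a ray. So $F^p(y)$ is nonconvex exactly when $L^p(\cdot,y)\equiv0$, that is, when $y=-\epsilon_p(\alpha,0,\beta)$. Thus neither block is eligible, for any $\alpha$ and $\beta$. At this $y$, the Lagrangian of the other block is $-2\epsilon_p(\alpha g_1+\beta^T\bar g)$, which is positive definite exactly when $-\epsilon_p\alpha>\|\beta\|$. By Corollary~\ref{cor:block}, the SDPR of the connection is exact at every $\gamma$ if and only if
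\[
|\alpha|\le\|\beta\| .
\]
\end{example}

\begin{example}[A cycle]\label{ex:cycle}
Let $\hat p=m\ge2$, with indices taken modulo $m$, and consider
\[
\inf\Bigl\{\sum_{p=1}^m(c_pu_p^2+2d_pu_p):\ u_k^2-2u_{k+1}=\gamma_k\ (1\le k\le m)\Bigr\}.
\]
Assumption (D) holds, no blocks merge, and every $R^p$ has rank two. System \eqref{eq:test} reads
\[
y_p=-c_p,\qquad y_{p-1}=d_p,\qquad c_q+y_q>0\quad(q\ne p).
\]
By Theorem~\ref{thm:scalar}, the SDPR is exact at every $\gamma$ if and only if $c_{p-1}+d_p\le0$ for all $p$.

A nonempty proper set $Q$ of blocks contains some $p$ with $p-1\notin Q$. For its sub-QCQP, the system for this $p$ is always solvable. Hence no such $Q$ is eligible, and exactness cannot be obtained from (I) by regrouping the blocks.
\end{example}

\begin{example}[Necessity of the hypotheses]\label{ex:sharp}
In all three problems below, the objective function is zero.

(i) \emph{Condition {\rm(T)} cannot be omitted from Corollary~\ref{cor:block}.} Let $m\ge3$, and take $m-1$ scalar blocks with the constraints
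\[
u_p=\gamma_p\quad(1\le p\le m-1),\qquad u_1^2+\cdots+u_{m-1}^2=\gamma_m .
\]
Here $A^p(y)=y_m$ for every $p$, so (D) and (I$'$) hold. At $\gamma=(0,\ldots,0,1)$, the SDPR is feasible and the QCQP is not. The only admissible $y$ with $P(y)\ne\emptyset$ is $y=0$, where all $m-1$ blocks are singular. In particular, the bound in (O3) cannot be lowered below $m-1$.

(ii) \emph{Assumption {\rm(D)} cannot be replaced by {\rm(II)}.} Take two scalar blocks with $u_1=\gamma_1$, $u_2=\gamma_2$ and $u_1^2-u_2^2=\gamma_3$. The SDPR has an optimal solution at every $\gamma$, and it is inexact at $(0,0,1)$. The only admissible vector is $y=0$. It is not an obstruction, because $N^1(0)$ and $N^2(0)$ are opposite rays.

(iii) \emph{Tangency must be tested between groups, and not only between pairs of blocks.} Take three blocks $u_p\in\mathbb C\cong\R^2$, with $p$ taken modulo $3$, and the seven real constraints
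\[
|u_1|^2+|u_2|^2+|u_3|^2=\gamma_*\in\R,\qquad u_p^2+\tfrac12|u_{p+1}|^2=\gamma_p\in\mathbb C\quad(p=1,2,3).
\]
The first constraint gives (D). Every nonzero vector of $N^p(y)$ has a positive entry in the position of $\gamma_{p-1}$, where all vectors of $N^{p+1}(y)$ vanish. So $N^p(y)\cap N^q(y)=\{0\}$ for all $p\ne q$ and all $y$.

For multipliers $y_*\in\R$ and $y_p\in\mathbb C$,
\[
L^p(u,y)=\bigl(y_*+\tfrac12\operatorname{Re}y_{p-1}\bigr)|u|^2+\operatorname{Re}(\overline{y_p}\,u^2).
\]
Thus $y$ is admissible exactly when $y_*+\frac12\operatorname{Re}y_{p-1}\ge|y_p|$ for all $p$. Suppose that $y$ is admissible and $L^p(\cdot,y)\equiv0$. Then $y_p=0$, hence $|y_{p+1}|\le y_*$, and hence $|y_{p-1}|\le\frac32y_*$. It follows that $0\le y_*=-\frac12\operatorname{Re}y_{p-1}\le\frac34y_*$, so $y=0$. At every admissible $y\ne0$, each $F^p(y)$ is therefore a point or a ray, and (I$'$) holds.

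On the other hand, $F(0)$ contains the origin and spans $\R^7$, but it has measure zero as a polynomial image of $\R^6$. So $F(0)$ is nonconvex, and the SDPR is inexact at some $\gamma$.
\end{example}

\section{Concluding remarks}\label{sec:conclusion}

Under dual strict feasibility, Theorem~\ref{thm:main} characterizes the horizontal connections whose SDPR is exact at all right-hand sides, both globally and over any open set of multipliers. In the absence of tangency, a block needs to be exact only at the multipliers that make the Lagrangians of all other blocks strictly convex, and it must be exact there.

Two questions remain. First, the best bound in (O3) lies between $m-1$ and $m(m-1)$, and we do not know its order of growth. Second, outside the setting of Theorem~\ref{thm:scalar} we have not given an efficient way to find an obstruction or to rule one out. Doing so involves a search over multipliers and convexity tests for quadratic images in at most $m(m-1)$ variables.

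\end{document}
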